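# Nearly Optimal Policy Advice from Multiple Teachers in Reinforcement Learning, with Tight Bounds on Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy advice, a student learns a task while teachers recommend actions. We study $m$ arbitrary teachers in a weakly communicating MDP with unknown transitions and no resets. We give a polynomial-time student whose regret exceeds that of the best teacher by $\tilde O(\sqrt{\mathcal D T})$ plus lower-order terms. Here $\mathcal D$ measures how much the competitive teachers differ in the state-action pairs they visit. It is at most $3Hm$ for bias span $H$, and it can be bounded independently of both $m$ and the number of states. For unichain teachers, we prove an instance-by-instance lower bound that matches up to one logarithmic factor. We also determine, up to logarithms, how much negative transfer a student must risk in order to profit from a good teacher.

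## 1 Introduction

A reinforcement learning (RL) agent that starts from nothing must explore its whole environment. Policy advice [Torrey and Taylor, 2013] tries to avoid this cost by letting teachers suggest actions. Zhan, Bou Ammar and Taylor [2016] analyzed the case of several teachers. They merge the teachers into a *grand-teacher* by majority vote and mix it with the learner REGAL.C. With $S$ states, $A$ actions and bias span at most $H$, their main theorem bounds the regret by

$$O\Big((1-\beta+\rho\beta)\,HS\sqrt{AT\log(AT/\delta)}\Big).\tag{1}$$

Here $\beta$ is the weight placed on advice, and $\rho$ is the ratio of the grand-teacher's regret to that of REGAL.C.

The rate $HS\sqrt{AT}$ has since been improved to $\sqrt{HSAT}$ for learners without advice. Substituting such a learner leaves two problems. First, a majority vote can be poor even when one teacher is optimal. Azar et al. [2013] compete with the best teacher, but they pay $\tilde O(H\sqrt{mT})$ however similar the teachers are. Second, (1) is linear in $T$ whenever $\beta>0$ is fixed and the grand-teacher's gain is suboptimal by a constant.

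This paper addresses both problems. Its contributions are:

- a grand-teacher that competes with the best teacher at a price set by the *diversity* of the teachers (Theorem 1),
- a student that improves both terms of (1) and limits the harm done by any teacher (Theorem 2),
- a lower bound showing that diversity is the right price on each instance (Theorem 3), and
- a matching lower bound on negative transfer (Theorem 4).

The results refine the intuition that bad teachers hurt. A clearly bad teacher can be dismissed cheaply. The unavoidable harm comes from teachers that are almost good enough.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning & Regret Model

The MDP is weakly communicating [Puterman, 2005], with $S,A\ge2$. It has $Z=SA$ pairs $x=(s,a)$, known rewards $r(x)\in[0,1]$, and unknown transition rows $P_x$. The student knows the horizon $T$ and a bound $H\ge1$ on the span of the optimal bias $h^\star$. We normalize $0\le h^\star\le H$. With $\lambda^\star$ the optimal gain, define

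$$\phi(x)=\lambda^\star+h^\star(s)-r(x)-P_xh^\star\ge0,\qquad \sigma^2(x)=\operatorname{Var}_{P_x}(h^\star).$$

The regret from an arbitrary initial state is $\Delta=\lambda^\star T-\sum_{t\le T}r_t$, where $r_t=r(x_t)$. For a confidence level $\delta\in(0,1)$, set

$$\ell=10\log\frac{2mZT}{\delta},\qquad n=(T/Z^2)^{1/7},\qquad B=HZ^2n^3=H(SA)^{8/7}T^{3/7}.$$

The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\ell$.

### 2.2 Algorithms for Weakly-Communicating MDPs

We use the algorithm FOCUS of Zamir et al. [2026], with span parameter $2H$, as a black box. Their Theorem 3.5 and Lemma 3.2 give a factor $\Lambda=\tilde O(1)$ with the following property. When run for $t\le T$ steps from any state, FOCUS has regret at most

$$\tfrac12\Lambda\big(\sqrt{HZt}+HSZ\big)\tag{2}$$

with probability at least $1-e^{-\ell}$. We take $\Lambda\ge4\ell$ and write $R_0=\Lambda\sqrt{HSAT}$ for the cost of learning without advice.

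## 3 Multiple Teacher Advice Model

The teachers are deterministic stationary policies $\pi_1,\dots,\pi_m$. As in Zhan et al., each may be queried once per state. Their majority vote can be added as one more teacher.

**Definition 1.** The *guaranteed gain* $\lambda_i$ is the largest number for which some $h_i:\mathcal S\to[0,H]$ satisfies

$$\lambda_i+h_i(s)\le r(x)+P_xh_i\qquad\text{for all }x=(s,\pi_i(s)).$$

The teacher's regret is $\Delta_i=T(\lambda^\star-\lambda_i)$. The teacher is *regular* if $h_i$ can be chosen to give equality at every state.

Every teacher has $0\le\lambda_i\le\lambda^\star$. A teacher with constant gain and bias span at most $H$ is regular. For such a teacher, $\lambda_i$ is its gain, and $\Delta_i$ is within $H$ of its expected regret.

An *episode* $(s,q)$ starts in state $s$ and stops with probability $q(x)\in(0,1]$ after each transition out of $x$. Let $\mu_i(x)$ be the expected number of visits to $x$ when teacher $i$ acts. Put $L_i=\sum_x\mu_i(x)$ and $d_i=\mu_i/L_i$. For a distribution $p$ over teachers, the subscript $p$ denotes the mixture, as in $d_p=\sum_ip_id_i$.

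**Definition 2.** The *diversity* of a family of distributions $(d_i)$ is

$$\sup_p\ \min_{i:\,p_i>0}\ \sum_x\sigma^2(x)\frac{d_i(x)^2}{d_p(x)},$$

with $0/0=0$ and value $0$ for the empty family. Teacher $i$ is a *contender* in an episode if $L_i\ge\max\{n,H\}$ and $d_i\cdot\phi\le H/\sqrt n$. We let $\mathcal D_T$ be the supremum, over episodes, of the diversity of the contenders.

**Proposition 1.** Let $N_{\rm dis}\le SA$ be the number of recommended pairs at states where the teachers are not unanimous. View $P$ as an $SA\times S$ matrix. Then

$$\mathcal D_T\le\min\big\{3Hm,\ \ 3H(N_{\rm dis}+1),\ \ H^2A\operatorname{rank}(P)\big\}.$$

The student is not told $\mathcal D_T$.

## 4 Efficient Multi-Teacher Advice

We first construct the grand-teacher, then combine it with autonomous learning, and finally state the guarantees.

### 4.1 The Grand-Teacher

**On-Policy Grand-Teacher.** Let $\theta=\ell\sqrt{m/(HT)}$, and give each teacher an index, initially $1$. In each episode, follow a teacher with the largest index $U$. Stop once the episode's length $t$ and average reward $\bar r$ satisfy

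$$t(U-\bar r)>2(H+\theta Ht+\ell/\theta).$$

Then replace that teacher's index by $(U+\bar r)/2$.

**Off-Policy Grand-Teacher.** To profit from similarity, one teacher's experience must be used to score the others. This requires their visit distributions over long episodes, which a small model error can change completely. We therefore stop episodes at a rate inversely proportional to the visit counts. This makes the model accurate for all teachers at once, without any mixing assumption. The parameters are

$$\tau=n^4,\quad \zeta=\frac1{n\sqrt Z},\quad \kappa=\frac{8S\ell}{\zeta^2},\quad G=\frac{Hn}{\sqrt Z},\quad \epsilon=\frac1{Zn^3},\quad Y=\ell B.$$

**Algorithm 1.** *Input:* an estimate $\hat\lambda$ of $\lambda^\star$. Set all $W_i=0$ and repeat:

1. Let $N(x)$ and $\hat P_x$ be the counts and empirical rows from earlier episodes. Rows with $N(x)=0$ are arbitrary distributions. Set $q(x)=\min\{1,\,1/\tau+\kappa/N(x)\}$.
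2. For each remaining teacher, maximize $g_i\in[\hat\lambda-\epsilon,\hat\lambda+\epsilon]$ over $v_i:\mathcal S\to[0,H]$ subject to
$$\hat e_i(x):=r(x)+\hat P_xv_i-v_i(s)-g_i\ge-Gq(x)\quad\text{for all }x=(s,\pi_i(s)).$$
Permanently discard the teacher if this linear program is infeasible.
3. Set $\eta=\sqrt{\ell/(4\ell Y^2+\sum Q)}$, where the sum is over earlier episodes. Set $p_i\propto e^{\eta W_i}$ on the remaining teachers.
4. Compute the visit measures $\hat\mu_i$ under $\hat P$ for the episode $(s,q)$, where $s$ is the current state. Set
$$\hat\nu_i=q\hat\mu_i,\qquad w_i=\frac{\hat\nu_i}{\hat\nu_p+\zeta},\qquad b_i=2G\zeta\sum_xw_i(x).$$
5. Draw a teacher from $p$ and follow it for the episode $(s,q)$.
6. For each remaining $i$, let $y_i$ be the projection onto $[-Y,Y]$ of
$$F_i=\tau(g_i-\hat\lambda)+\hat\mu_i\cdot\hat e_i+b_i+\sum_tw_i(x_t)\big(v_i(s_{t+1})-\hat P_{x_t}v_i\big).$$
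Add $y_i+\eta y_i^2$ to $W_i$, and record $Q=\sum_ip_iy_i^2$.

**Theorem 1.** Fix a teacher $j$. Each statement below holds with probability at least $1-\delta/2$, simultaneously for all $t\le T$.

(i) The on-policy grand-teacher satisfies $\lambda_jt-\sum_{u\le t}r_u\le O(\ell\sqrt{HmT})$.

(ii) Suppose that $n\ge HZ\ell^2$ and that $\lambda_j$ and $\lambda^\star$ are within $\epsilon$ of $\hat\lambda$. Then Algorithm 1 does not discard $j$, and

$$\lambda_jt-\sum_{u\le t}r_u\le O\big(\ell\sqrt{\mathcal D_TT}+\ell^2B\big).$$

### 4.2 Multi-Teacher Advice Algorithm

The student first learns alone to find out how much reward is attainable. It then takes advice for as long as the advice meets that standard. Given a trust level $\beta\in[0,1]$, put

$$B_0=\min\{\sqrt{HmT},B\},\qquad \alpha=\max\Big\{1-\beta,\ \frac{7\Lambda^2(B_0+HSZ)}{R_0}\Big\},\qquad\gamma=\frac{R_0}{\alpha T}.$$

**Algorithm 2.** If $\alpha\ge1$, run FOCUS throughout. Otherwise proceed as follows until time $T$.

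1. Run FOCUS for $\lceil\alpha^2T\rceil$ steps, and let $\hat\lambda$ be its average reward.
2. Follow Algorithm 1 if $B_0=B$, and the on-policy grand-teacher otherwise. Leave this stage if no teacher remains, or if its first $t$ rewards satisfy $\sum_{u\le t}(\hat\lambda-r_u)>2\gamma t+R_0$.
3. Run FOCUS afresh for the remaining time.

### 4.3 Theoretical Guarantees

**Theorem 2.** For any teachers and any $T$, Algorithm 2 satisfies the following with probability at least $1-\delta$.

(a) $\displaystyle\Delta\le\min_i\Delta_i+3(1-\beta)R_0+O\big(\ell\sqrt{\mathcal D_TT}\big)+\tilde O\big(B_0+HS^2A\big)$.

(b) $\Delta\le6R_0/(1-\beta)+\Lambda HS^2A$.

(c) If all teachers are regular and $\min_i\Delta_i\ge6R_0/(1-\beta)$, then $\Delta\le O(R_0+\Lambda HS^2A)$.

The proof shows that Stage 1 locates $\lambda^\star$ to within $\gamma$, which is enough for Theorem 1 to apply to every teacher worth following. Complete proofs of all results are in the appendix.

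**Corollary 1.** If some teacher has $\Delta_i=0$ and $\beta=1$, then with probability at least $1-\delta$,

$$\Delta\le\tilde O\Big(\min\big\{\sqrt{HmT},\ \sqrt{\mathcal D_TT}+H(SA)^{8/7}T^{3/7}\big\}+HS^2A\Big).$$

**Remark 1.** Compared with (1), the best teacher replaces the majority vote, and its regret has coefficient one. The term carrying $1-\beta$ shrinks by $\sqrt{HS}$, up to logarithms. Parts (b) and (c) have no counterpart in (1). If $P$ has rank $k$, the leading term in Corollary 1 is $\tilde O(H\sqrt{kAT})$. Unlike $\sqrt{HSAT}$ and $H\sqrt{mT}$, this is only logarithmic in both $S$ and $m$.

We next show that diversity is the right quantity instance by instance. Fix an MDP $M$ in which every teacher is unichain, with stationary distribution $\bar d_i$ over pairs. We use the following notation.

- $\mathcal D$ is the diversity of those $\bar d_i$ whose gain is $\lambda^\star$. We assume $\mathcal D>0$.
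- $\Gamma$ is the least positive value of $\lambda^\star-\bar d_i\cdot r$, or $1$ if there is none.
- $\Theta\ge1$ is such that each teacher reaches some fixed state from everywhere in expected time at most $\Theta$.
- $\mathcal N$ is the set of MDPs with the rewards of $M$ and with $|P'_x(s')-P_x(s')|\le T^{-1/3}P_x(s')$ for all $x,s'$.

**Theorem 3.** Let $H$ bound the optimal bias span and the teachers' bias spans on $\mathcal N$. Suppose $T$ exceeds a universal polynomial in $m,H,S,A,\Theta,1/\Gamma,1/\mathcal D$.

(i) Every student, even one that knows $M$ and uses actions no teacher recommends, has $\mathbb E(\Delta-\min_i\Delta_i)_+\ge\sqrt{\mathcal DT}/500$ on some member of $\mathcal N$.

(ii) Algorithm 2 with $\beta=1$ and $\delta=1/T$ has $\mathbb E(\Delta-\min_i\Delta_i)_+\le O(\sqrt{\mathcal DT}\log T)$ on every member of $\mathcal N$.

## 5 Negative Transfer

Transfer is negative when advice raises the regret above the order of $R_0$. Consider one regular teacher and put $\rho=\Delta_1/R_0$. Take $1-\beta\ge(SA)^{-1/2}$ and $T\ge HS^4A^2$. Theorem 2 then gives

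$$\frac{\Delta}{R_0}\le\begin{cases}\rho+\tilde O(1-\beta),&\rho<6/(1-\beta),\\ O(1),&\rho\ge6/(1-\beta).\end{cases}$$

Up to logarithms, negative transfer is thus confined to $1\lesssim\rho\lesssim1/(1-\beta)$. No student with the same benefit from a good teacher can avoid it there.

**Theorem 4.** Let $S\ge4$ be even, $A\ge2$ and $a\ge H\ge3$. There is a teacher with the following property. Suppose a student has expected regret at most $a$ on every communicating MDP with span at most $H$ and $\Delta_1=0$. Then for every $b$ with

$$15a\le b\le\min\{10^{-6}HSAT/a,\ T/(3S)\},$$

there is a communicating MDP with span at most $H$ in which the teacher is regular, $\Delta_1=b$, and the student's expected regret is at least $b/2$.

Taking $a$ of order $(1-\beta)R_0$ shows that, in the regime above, the cap in Theorem 2(b) and the threshold in Theorem 2(c) are optimal up to logarithms.

## 6 Related Work on Transfer Learning

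Closest to this paper are Zhan et al. [2016] and Azar et al. [2013]. Our on-policy construction adapts the consistency test of the latter. Their algorithm does not need $H$ as an input, but it has no means of improving on the teachers. Without advice, the rate $\sqrt{HSAT}$ was obtained by Zhang and Ji [2019], Boone and Zhang [2024], and Zamir et al. [2026].

In bandits with expert advice, McMahan and Streeter [2009] and Eldowa et al. [2024] exploit similarity between experts whose distributions are known. Diversity is a variance-weighted, uncentered relative of the capacity of Eldowa et al., with a minimum in place of their average. Algorithm 1 builds on Exp4 [Auer et al., 2002], variance bonuses [Beygelzimer et al., 2011], implicit exploration [Neu, 2015], and doubly robust estimation with visit ratios [Kallus and Uehara, 2020]. Stopping at poorly known pairs goes back to Kearns and Singh [2002].

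In episodic MDPs, related design quantities govern policy identification [Wagenmaker and Jamieson, 2022] and the evaluation of several policies [Chen et al., 2025]. The latter work also starts from coarse estimates of visit distributions. Both use resets and do not charge for reward lost while exploring. For very large state spaces, overlap alone does not make policy search tractable [Sekhari et al., 2021; Jia et al., 2023]. This is consistent with the dependence of our lower-order term on $S$.

Finally, Theorem 4 carries the bandit trade-off of Lattimore [2015] to MDPs, using the two-state gadget of Jaksch et al. [2010].

## 7 Conclusion and Future Work

The price of not knowing the best teacher is governed by the teachers' diversity, and the benefit of advice trades off inversely against the worst negative transfer. Our results assume that $H$, $T$ and the rewards are known. The off-policy construction is used only when $T\gtrsim H^7(SA)^9$, and we do not claim that the remainder $B$ is optimal. Reducing it and removing the logarithm in Theorem 3 remain open.

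## A Basic Lemmas and Proof of Proposition 1

**Lemma 1.** Let $z_t\in[-1,1]$ and $v_t:\mathcal S\to[0,H]$ be determined before $s_{t+1}$ is drawn, and suppose $z_t+P_{x_t}v_t\le v_t(s_t)$. Let $k_t$ be the number of maximal constant runs in $v_1,\dots,v_t$. For any $\theta>0$, with probability at least $1-e^{-\ell}$,

$$\sum_{u\le t}z_u\le Hk_t+\theta Ht+\ell/\theta\qquad\text{for all }t.$$

*Proof.* Put $f_t=1+\theta v_t$. Since $|1-1/f_t|\le\theta H$,

$$P_{x_t}f_t\le f_t(s_t)-\theta z_t\le f_t(s_t)e^{-\theta z_t+\theta^2H}.$$

Hence $\prod_{u\le t}\frac{f_u(s_{u+1})}{f_u(s_u)}e^{\theta z_u-\theta^2H}$ is a supermartingale. The ratios telescope within each run, so their product is at least $e^{-\theta Hk_t}$. Ville's inequality finishes the proof. ∎

**Lemma 2.** Let $\mu$ be a teacher's visit measure in an episode $(s,q)$.

(a) $\mu\cdot q=1$, and $|\mu\cdot(Pu-u)|\le\operatorname{sp}(u)$ for every $u:\mathcal S\to\mathbb R$.

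(b) If $0\le u\le c$, then $\mu\cdot\operatorname{Var}(u)\le c^2+2c\,\mu\cdot(u-Pu)_+$.

(c) Let $f\ge0$ satisfy $\mu\cdot f\le a$ from every start state, and put $F=\sum_tf(x_t)$. Then $\mathbb EF^2\le2a\,\mathbb EF$ and $\Pr(F>2za)\le2e^{-z}$. Moreover, $\mathbb Ee^{\theta F}\le e^{\theta\mathbb EF+2\theta^2a^2}$ for $|\theta|\le1/(2a)$.

*Proof.* For (a), $q\mu$ is the law of the last pair, and the second expression telescopes in expectation. For (b), apply (a) to $u^2$ in the inequality

$$\operatorname{Var}_{P_x}(u)\le P_xu^2-u(s)^2+2c\,(u(s)-P_xu)_+.$$

Part (c) is Khasminskii's argument. We have $F^k\le k!\sum_{t_1\le\dots\le t_k}\prod_lf(x_{t_l})$, so the Markov property gives $\mathbb EF^k\le k!\,a^{k-1}\mathbb EF$. Summing the exponential series gives the last claim and $\mathbb Ee^{F/(2a)}\le2$, which implies the tail bound. ∎

**Proof of Proposition 1.** Bounding the minimum in Definition 2 by the $p$-average shows that the diversity is at most $\sum_x\sigma^2(x)\max_id_i(x)$.

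The function $u=H-h^\star$ has $u-Pu\le1$. By Lemma 2(b), every contender therefore has $d_i\cdot\sigma^2\le H^2/L_i+2H\le3H$. This gives the first bound.

For the second, cut the trajectory at its visits to the $N_{\rm dis}$ disputed pairs $c$. The teachers agree between these visits, so $\mu_i=\psi_0+\sum_c\mu_i(c)\psi_c$ with measures $\psi_0,\psi_c$ that do not depend on $i$. Thus

$$\max_id_i\le\psi_0/\min_iL_i+\sum_c\max_id_i(c)\,\psi_c.$$

Each of these $N_{\rm dis}+1$ summands is dominated by a single $d_i$.

For the third, choose a basis of rows of $P$ with maximal volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. So $\sum_{s'}\max_xP_x(s')\le\operatorname{rank}(P)$. Now use $d_i(s',a)\le\mathbf 1\{s'=s\}+\max_xP_x(s')$ and $\sigma^2\le H^2/4$. ∎

## B Proof of Theorem 1

### Part (i)

Apply Lemma 1 to each episode, with $z=\lambda_i-r$ and $v=H-h_i$ for the teacher $i$ being followed. The total failure probability is at most $Te^{-\ell}$. At the end of an episode we then have $\lambda_i-\bar r\le(U-\bar r)/2$. So every index stays at least its teacher's guaranteed gain, and the chosen index always satisfies $U\ge\lambda_j$.

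It follows that the first $t$ steps of any episode lose at most $2(H+\theta Ht+\ell/\theta)+1$ relative to $\lambda_j$.

Each completed episode lowers an index by more than $\theta H\ge T^{-1/2}$. If its loss is positive, then $\bar r<\lambda_j$, so it also at least halves $U-\lambda_j$. Each teacher therefore has $O(\ell)$ episodes with positive loss. The total loss is at most

$$2\theta HT+O\big(m\ell(H+\ell/\theta)\big)=O(\ell\sqrt{HmT}+\ell Hm).$$

This proves the claim when $T\ge Hm$. Otherwise the loss is at most $T\le\sqrt{HmT}$. ∎

Since the indices stay in $[0,1]$, the number $k$ of episodes also satisfies

$$Hk\le H+m/\theta\le H+\sqrt{HmT}.\tag{3}$$

### Part (ii)

Put $K=T/\tau=Z^2n^3$, so that $B=HK$. The parameter choices and $n\ge HZ\ell^2$ give

$$\begin{gathered}\max\{H,\epsilon\tau\}\le G=H\zeta\sqrt\tau,\qquad G\zeta=H/Z,\qquad G^2/\zeta=H^2\zeta\tau\le H^2K,\\ \kappa Z\ell\le8K,\qquad \epsilon\tau\kappa Z\ell\le8\ell^2K.\end{gathered}\tag{4}$$

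By the method of types, the empirical law of $N$ samples from $P_x$ has $\mathrm{KL}(\hat P_x\|P_x)>z$ with probability at most $(N+1)^Se^{-Nz}$. So, outside an event of probability $2ZT^2e^{-\ell}$, every episode begins with

$$\mathrm{KL}(\hat P_x\|P_x)\le S\ell/N(x)\qquad\text{for all }x.\tag{5}$$

For the analysis, we stop the process at the first episode where (5) fails, and we let the episode in progress at time $T$ run to its end. Lemmas 3–6 concern a single episode, with expectations conditional on the history before its teacher is drawn. Write

$$\nu_i=q\mu_i,\qquad e_i=r+Pv_i-v_i-g_i,\qquad \bar y=\sum_ip_iy_i,\qquad X=\sum_t(r_t-\lambda_j),$$

and $\omega=\mu_p\cdot(q-1/\tau)=1-L_p/\tau$. Since $q\ge1/\tau$, all $L_i\le\tau$.

**Lemma 3.** For every $v:\mathcal S\to[0,H]$, we have $|(P_x-\hat P_x)v|\le Gq(x)$. For every teacher, the laws of the episode's sequence of pairs under $\hat P$ and $P$ satisfy $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\zeta^2/8$. In particular, $\|\hat\nu_i-\nu_i\|_1\le\zeta/2$.

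*Proof.* If $q(x)=1$, the first claim follows from $H\le G$. Otherwise $\kappa/N(x)\le q(x)$, so (5) gives $\mathrm{KL}(\hat P_x\|P_x)\le q(x)\zeta^2/8$. By Pinsker's inequality, the error is at most $H\zeta\sqrt{q(x)}\le Gq(x)$.

By the chain rule, the divergence between the two laws is

$$\sum_x\hat\mu_i(x)(1-q(x))\,\mathrm{KL}(\hat P_x\|P_x)\le(\zeta^2/8)\,\hat\mu_i\cdot q=\zeta^2/8.$$

The last claim is Pinsker's inequality for the last pair. ∎

**Lemma 4.** Teacher $j$ remains, and $g_j\ge\lambda_j$. Every remaining teacher satisfies, from every start state,

$$\mu_i\cdot\phi\le6G,\quad\ \mu_i\cdot\operatorname{Var}(v_i-h^\star)\le20HG,\quad\ |(\hat\mu_i-\mu_i)\cdot\hat e_i|\le6G\zeta,\quad\ |\hat\mu_i\cdot\hat e_i|\le6G.$$

*Proof.* By Lemma 3, $(\lambda_j,h_j)$ is feasible, and $e_i\ge-2Gq$ on teacher $i$'s pairs. The function $u=v_i-h^\star+H$ lies in $[0,2H]$, and on those pairs

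$$u-Pu=\lambda^\star-g_i-e_i-\phi\le2\epsilon+2Gq.$$

Lemma 2(b) gives the variance bound. Lemma 2(a) gives $\mu_i\cdot e_i+\mu_i\cdot\phi\le2\epsilon\tau+2H\le4G$. Hence $\mu_i\cdot\phi\le6G$ and $\mu_i\cdot e_i\le4G$.

The function $f=\hat e_i+Gq$ is nonnegative on teacher $i$'s pairs and has $\mu_i\cdot f\le a:=6G$. The Donsker–Varadhan inequality, Lemma 3 and Lemma 2(c) give

$$\theta(\hat\mu_i-\mu_i)\cdot f\le\zeta^2/8+2\theta^2a^2.$$

Taking $\theta=\pm\zeta/(4a)$ yields $|(\hat\mu_i-\mu_i)\cdot f|\le a\zeta$. Both remaining claims follow because $\hat\mu_i\cdot q=\mu_i\cdot q=1$. ∎

**Lemma 5.** Projection onto $[-Y,Y]$ changes the means of $F_i$ and $X$ by at most $H$. With probability at least $1-6e^{-\ell}$, all partial sums of $X$ lie in $[-Y,Y]$. Moreover,

$$\mathbb E[\bar y-X]\le\mathbb Ey_j+2\epsilon\tau\omega+17H.$$

*Proof.* **Tails.** By Lemmas 3 and 4 and $w_i\le\hat\nu_i/\zeta\le1/\zeta$,

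$$|F_i|\le9G+G\sum_tw_i(x_t)q(x_t)+\Big|\sum_tw_i(x_t)\big(v_i(s_{t+1})-P_{x_t}v_i\big)\Big|.\tag{6}$$

By the definition of $\phi$, the sum of the first $t$ terms of $X$ has absolute value at most

$$H+2\epsilon t+\sum_{u\le t}\phi(x_u)+\Big|\sum_{u\le t}\big(h^\star(s_{u+1})-P_{x_u}h^\star\big)\Big|.\tag{7}$$

Fix $z\ge1$ and condition on the drawn teacher. By Lemma 2(c), the episode's length is at most $2z\tau$, $\sum_tq(x_t)\le2z$, and $\sum_t\phi(x_t)\le12zG$. By the maximal Azuma–Hoeffding inequality, over $2z\tau$ steps the martingales in (6) and (7) stay within $zH\sqrt\tau/\zeta=zH\sqrt Zn^3$. Each of these statements fails with probability at most $2e^{-z}$.

So each of (6) and (7) exceeds $zB$ with probability at most $6e^{-z}$. Taking $z=\ell$ proves the second claim. Integrating the tail beyond $Y$ gives $6Be^{-\ell}\le H$, which proves the first.

**Means.** Let $J_i=\tau(g_i-\hat\lambda)+\mu_i\cdot e_i$. Then

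$$\mathbb EF_i-J_i-b_i=(\hat\mu_i-\mu_i)\cdot\hat e_i+\sum_x(\nu_pw_i-\nu_i)(x)\,\frac{e_i(x)-\hat e_i(x)}{q(x)}.$$

The fraction is at most $G$ in absolute value. Since $\hat\nu_i=w_i(\hat\nu_p+\zeta)$, Lemma 3 gives $|\nu_pw_i-\nu_i|\le|\hat\nu_i-\nu_i|+\frac32\zeta w_i$. The right side is therefore at most $7G\zeta+b_i\le4H+b_i$ in absolute value.

Also $\sum_ip_iw_i\le1$, so $\sum_ip_ib_i\le2G\zeta Z=2H$. Hence

$$\mathbb Ey_j\ge J_j-5H,\qquad\mathbb E\bar y\le\sum_ip_iJ_i+9H.$$

On teacher $j$'s pairs, Definition 1 gives $e_j\ge\lambda_j-g_j+(P-I)(v_j-h_j)$. Using $g_j\ge\lambda_j$, $L_j\le\tau$ and Lemma 2(a), we get

$$J_j\ge\tau(\lambda_j-\hat\lambda)-2H.$$

For each remaining teacher $i$,

$$\mu_i\cdot(r-\lambda_j)\ge\mu_i\cdot e_i+(g_i-\lambda_j)L_i-H\ge J_i-\tau(\lambda_j-\hat\lambda)-2\epsilon(\tau-L_i)-H.$$

The $p$-average of the left side is $\mathbb EX$. Combining the last three displays proves the lemma. ∎

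**Lemma 6.** $\mathbb EQ+\mathbb EX^2\le O(\ell\tau\mathcal D_T+H^2K)$.

*Proof.* Call a remaining teacher *long* if $L_i\ge\zeta^2\tau=n^2/Z$. Long teachers are contenders, since $n^2/Z\ge\max\{n,H\}$ and, by Lemma 4, $d_i\cdot\phi\le6H\sqrt Z/n\le H/\sqrt n$.

Taking point masses in Definition 2 gives $\mu_p\cdot\sigma^2\le\tau\mathcal D_T+H^2\zeta^2\tau$. By (7) and Lemma 2(c), $\mathbb EX^2\le O(G^2+\mu_p\cdot\sigma^2)$, which is within the claimed bound.

Next consider (6). By Lemma 2(c), its middle term has second moment at most $G^2(2/\zeta)\,\nu_p\cdot w_i\le2G^2/\zeta$. Its last term has second moment $\sum_x\mu_pw_i^2\operatorname{Var}(v_i)$. Lemma 3 gives $\hat\nu_p+\zeta\ge\nu_p+\zeta/2$. Together with $\mu_p\le\tau\nu_p$ and $|\hat\nu_i-\nu_i|\le\zeta/2$, this yields

$$\mu_pw_i^2\le\frac{2\mu_i\nu_i}{\nu_p+\zeta/2}+2\tau|\hat\nu_i-\nu_i|.$$

Now use $\operatorname{Var}(v_i)\le2\sigma^2+2\operatorname{Var}(v_i-h^\star)$, Lemma 4 and (4). We obtain

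$$\mathbb Ey_i^2\le O(\Sigma_i+H^2K),\qquad\text{where }\ \Sigma_i=\sum_x\sigma^2\frac{\mu_i\nu_i}{\nu_p+\zeta/2}.$$

It remains to bound $\sum_ip_i\Sigma_i$. Put $a_i=p_iL_i/\tau$, so that $\sum_ia_i\le1$. Every teacher satisfies $p_i\Sigma_i\le a_iH^2\tau/\zeta$. The teachers that are not long have total weight at most $\zeta^2$, so they contribute at most $H^2\zeta\tau$.

For a nonempty set $I$ of long teachers, $\mu_p\ge\tau\sum_{i\in I}a_id_i$. Definition 2, with weights $a_i/a(I)$, therefore provides some $i\in I$ with

$$p_i\Sigma_i\le p_i\sum_x\sigma^2\frac{\mu_i^2}{\mu_p}\le\tau\mathcal D_T\frac{a_i}{a(I)}.$$

Start with all long teachers and repeatedly remove such an $i$ until $a(I)<\zeta^2$. The last ratio $a_i/a(I)$ is at most $1$. Each earlier one is at most $\log\frac{a(I)}{a(I\setminus\{i\})}$. The ratios thus sum to at most $1+\log\zeta^{-2}\le\ell$. The teachers left over contribute at most $H^2\zeta\tau$. ∎

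We will use two standard bounds for adapted variables $\xi_k\in[0,1]$ with conditional means $\mathbb E_k\xi_k$. Each holds for all partial sums with probability at least $1-e^{-\ell}$:

$$\sum\mathbb E_k\xi_k\le2\sum\xi_k+2\ell,\qquad\sum\xi_k\le2\sum\mathbb E_k\xi_k+\ell.\tag{8}$$

**Lemma 7.** With probability at least $1-2e^{-\ell}$, there are $O(K)$ episodes completed by time $T$, and they satisfy $\sum_k\omega_k\le O(\kappa Z\ell)$. This holds for any input $\hat\lambda$.

*Proof.* Let $F$ be either the episode's length divided by $\tau$, or $\sum_t(q(x_t)-1/\tau)$. The two means are $1-\omega$ and $\omega$. Lemma 2(c) with $a=1$ gives

$$\mathbb E\min\{F,1\}\ge\mathbb EF-\mathbb EF^2/4\ge\mathbb EF/2.$$

By (8), $\sum_k\mathbb E_kF_k\le4\sum_k\min\{F_k,1\}+4\ell$. For the first choice of $F$, this gives $\sum_k(1-\omega_k)\le4K+4\ell$.

For the second, let $c_k(x)$ be the number of visits to $x$ in episode $k$. Since $\min\{1,z\}\le\log_2(1+z)$,

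$$\sum_k\min\{F_k,1\}\le\kappa\sum_x\sum_k\min\{1,c_k(x)/N_k(x)\}\le\kappa Z(1+\log_2T).$$

This bounds $\sum_k\omega_k$. Adding the two estimates and using (4) bounds the number of episodes. ∎

**Proof of Theorem 1(ii).** By Lemma 7, it suffices to consider a deterministic number $O(K)$ of episodes. By Lemma 6 and (8), with probability at least $1-e^{-\ell}$,

$$4\ell Y^2+\sum_kQ_k\le V$$

for a deterministic $V=O(\ell\mathcal D_TT+\ell Y^2)$. On this event $\eta_*:=\sqrt{\ell/V}\le\eta_k\le1/(2Y)$. All sums below run over an arbitrary initial segment of the completed episodes.

Consider the potential $\eta^{-1}\log\big(m^{-1}\sum_ie^{\eta W_i}\big)$, summed over the remaining teachers. It starts at zero, and it does not increase when $\eta$ decreases or a teacher is discarded. Since $e^z\le1+z+z^2$ for $z\le1$, an update raises it by at most $\bar y+4\eta Q$. Also $\sum_k\eta_kQ_k\le2\sqrt{\ell V}$ and $\log m\le\ell$. Therefore

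$$\sum_k(y_{k,j}+\eta_*y_{k,j}^2)\le\sum_k\bar y_k+9\sqrt{\ell V}.$$

Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, the process $\exp\big(\eta_*\sum_k(\mathbb E_ky_{k,j}-y_{k,j}-\eta_*y_{k,j}^2)\big)$ is a supermartingale. Ville's inequality then gives, with probability at least $1-e^{-\ell}$,

$$\sum_k\mathbb E_ky_{k,j}\le\sum_k\bar y_k+10\sqrt{\ell V}.\tag{9}$$

Next apply Freedman's inequality to $\bar y_k$ minus the projection of $X_k$ onto $[-Y,Y]$. These variables are bounded by $2Y$, and by Lemma 6 their conditional variances sum to $O(V)$. With Lemma 5, we obtain

$$\sum_k(\bar y_k-X_k)\le\sum_k\big(\mathbb E_ky_{k,j}+2\epsilon\tau\omega_k+18H\big)+O(\sqrt{\ell V}).\tag{10}$$

Combining (9), (10), Lemma 7 and (4) gives

$$-\sum_kX_k\le O\big(\sqrt{\ell V}+\ell^2K+HK\big)=O\big(\ell\sqrt{\mathcal D_TT}+\ell^2B\big).$$

By Lemma 5, an unfinished episode adds at most $Y$. The failure probabilities total at most $(2ZT^2+6T+5)e^{-\ell}\le\delta/2$. ∎

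## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** If $\alpha\ge1$, then (2) gives $\Delta\le\frac12(R_0+\Lambda HSZ)\le\alpha R_0$, and all three claims follow. So let $\alpha<1$, and let $t_1,t_2,t_3$ be the lengths of the three stages. Besides Theorem 1, we use events of total failure probability at most $6e^{-\ell}\le\delta/2$.

By the AM–GM inequality, the quantity (2) is at most

$$\min\{R_0,\ \tfrac14\gamma t+\tfrac34\alpha R_0\}.\tag{11}$$

We have $\alpha R_0\le\gamma t_1\le2\alpha R_0$, so Stage 1 has regret at most $\gamma t_1$. Lemma 1 with $z=r-\lambda^\star$ and $v=h^\star$ shows that the negative of this regret is at most $H+2\sqrt{Ht_1\ell}$, which is also below (2). Hence $|\hat\lambda-\lambda^\star|\le\gamma$.

*(b)* By its exit rule, Stage 2 has regret at most $3\gamma t_2+R_0+1$. Adding the other two stages gives

$$\Delta\le3\gamma T+3R_0\le6\gamma T\le6R_0/(1-\beta).$$

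*(a)* Let $j$ maximize $\lambda_j$, and put $g=\lambda^\star-\lambda_j$. If $g\ge6\gamma$, the last display already gives $\Delta\le\Delta_j$.

Otherwise $|\hat\lambda-\lambda_j|\le7\gamma$. When $B_0=B$, we have $1>\alpha\ge7\Lambda\sqrt{HZ/n}$, which implies $n\ge HZ\ell^2$ and $7\gamma\le\epsilon$. So Theorem 1 applies to whichever grand-teacher is used. Stage 2 then has regret at most $gt_2+E$, where $E=O(\ell\sqrt{\mathcal D_TT}+\ell^2B_0)$.

If Stage 3 is reached, the reward test must have fired, because $j$ is not discarded. Thus $\gamma t_2+R_0<gt_2+E$, which forces $g\ge\gamma$ or $E\ge R_0$. By (11), Stage 3 costs at most $gt_3+\alpha R_0$ in the first case and at most $E$ in the second. In all cases

$$\Delta\le\Delta_j+3\alpha R_0+2E.$$

Substituting the definition of $\alpha$ gives (a).

*(c)* Here $g\ge6\gamma$. Apply Lemma 1 to Stage 2, with $z=r-\lambda_j$ and $v=h_i$ for the teacher $i$ being followed. Regularity gives its hypothesis. By (3) or Lemma 7, the number $k$ of episodes satisfies $Hk\le O(H+B_0)\le O(R_0)$. So Stage 2 has regret at least

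$$6\gamma t_2-Hk-2\sqrt{HT\ell}\ge6\gamma t_2-O(R_0).$$

Comparing with the upper bound $3\gamma t_2+R_0+1$ gives $\gamma t_2\le O(R_0)$. Each stage therefore costs $O(R_0)$. ∎

**Proof of Corollary 1.** Combine part (a) with $\mathcal D_T\le3Hm$. ∎

## D Proof of Theorem 3

Here $o(1)$ denotes a quantity bounded by a fixed negative power of $T$ times a polynomial in the parameters listed in the theorem. All members of $\mathcal N$ have the same supports as $M$. They are therefore weakly communicating, and their teachers are unichain and regular. We begin with two observations.

First, for $0\le f\le1$, teacher $i$'s Poisson equation $f-\bar d_i\cdot f=v-Pv$ has a solution of span at most $\Theta$. It is obtained by summing $f-\bar d_i\cdot f$ until the fixed state is hit. By Lemma 2(a), every episode in every $M'\in\mathcal N$ therefore satisfies

$$\|d_i'-\bar d_i\|_1\le2\Theta(1/L_i'+T^{-1/3}).\tag{12}$$

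The stationary distributions in $M'$ obey the same bound without the term $1/L_i'$.

Second, call $p$ *balanced* if its nonzero entries are at least $1/(2m)$. Deleting the smaller entries of any $p$ and renormalizing at most doubles $d_p$. So restricting Definition 2 to balanced $p$ loses at most a factor of two.

**Part (i).** Write $\langle\mu,f\rangle=\sum_x\mu(x)\sigma^2(x)f(x)$ and $D=\mathcal D/3$. Choose a balanced $p$ on the gain-optimal teachers such that $u_i:=\langle\bar d_i,\bar d_i/\bar d_p\rangle\ge D$ on its support. On that support, put

$$f_i=\frac{D\,\bar d_i}{u_i\bar d_p}\le2m,\qquad\chi=\sum_ip_if_i^2.$$

Then $\langle\bar d_i,f_i\rangle=D$ and $\langle\bar d_p,\chi\rangle=\sum_ip_iD^2/u_i\le D$.

Let $\theta=1/(140\sqrt{DT})$ and $U=\theta DT$. For a function $f$ on pairs, define

$$P^f_x(s')=P_x(s')\big(1+\theta f(x)(h^\star(s')-P_xh^\star)\big).$$

Let $M_0$ use $f=-\chi$, and let $M_i$ use $f=20f_i-\chi$. These MDPs lie in $\mathcal N$. The term $-\chi$ makes the student pay for all the information it gathers, whichever actions it uses.

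We have the identity $r=\lambda^\star-\phi+\theta f\sigma^2+h^\star-P^fh^\star$. Let $N$ be the student's visit counts, and put $X=\sum_{t\le T}(r_t-\lambda^\star)$, where $\lambda^\star$ refers to $M$. Since $\phi$ vanishes on the support of a gain-optimal $\bar d_i$, the identity and (12) give

$$\mathbb E_fX\le H+\theta\langle\mathbb E_fN,f\rangle,\qquad T\lambda_i^f=T\lambda^\star+\theta T\langle\bar d_i,f\rangle+o(1)U.\tag{13}$$

Suppose the student has $\mathbb E(\Delta-\min_i\Delta_i)_+\le U/2$ in $M_0$. By (13), some teacher has $T\lambda_i\ge T\lambda^\star-(1+o(1))U$ in $M_0$. So $\mathbb E_0X_-\le(3/2+o(1))U$. The first part of (13) now gives

$$\mathbb E_0X_++\theta\langle\mathbb E_0N,\chi\rangle\le2U.$$

Hence $\Pr_0(X\ge8U)\le1/4$. Averaging over $p$, we also find an $i$ with

$$\langle\mathbb E_0N,f_i^2\rangle+T\langle\bar d_i,\chi\rangle\le3DT.$$

Bound the divergence of each row by its chi-squared divergence and use the chain rule. The laws of the interaction in $M_0$ and $M_i$ then satisfy

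$$\mathrm{KL}\le800\theta^2\langle\mathbb E_0N,f_i^2\rangle\le2400/140^2<1/8.$$

By Pinsker's inequality, $\Pr_i(X<8U)\ge1/2$. But by (13), teacher $i$ has $T\lambda_i\ge T\lambda^\star+(17-o(1))U$ in $M_i$. So $\mathbb E(\Delta-\min_k\Delta_k)_+\ge4U$ in $M_i$.

In either case, some member of $\mathcal N$ forces at least $U/2\ge\sqrt{\mathcal DT}/500$.

**Part (ii).** Fix $M'\in\mathcal N$ and an episode, and mark the quantities of $M'$ by primes. The two optimality equations give $|\lambda'^\star-\lambda^\star|\le HT^{-1/3}$. A contender has $d_i'\cdot r\ge\lambda'^\star-H/\sqrt n-H/n$. By (12), $\bar d_i\cdot r\ge\lambda^\star-o(1)$, so the contender is gain-optimal in $M$.

The function $u=h'^\star-h^\star+H$ satisfies $u-P'u\le\phi'+o(1)$. By Lemma 2(b), every contender has $d_i'\cdot\operatorname{Var}_{P'}(u)=o(1)$. Also $\sigma'^2\le4\sigma^2+2\operatorname{Var}_{P'}(u)$.

For balanced $p$ we have $d'_i/d'_p\le2m$, so $d_i(x)^2/d_p(x)$ is an $O(m^2)$-Lipschitz function of $(d_k(x))_k$. With (12), this gives

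$$\sum_x\sigma'^2\frac{d_i'^2}{d_p'}\le4\sum_x\sigma^2\frac{\bar d_i^2}{\bar d_p}+o(1).$$

Thus $\mathcal D_T(M')\le8\mathcal D+o(1)$. Now apply Theorem 2(a). Its remainder is $o(1)\sqrt{\mathcal DT}$, we have $\ell=O(\log T)$, and the failure event contributes at most $\delta T=1$. ∎

## E Proof of Theorem 4

Arrange $S/2$ *low* states in a cycle, and pair each with a *high* state.

- In a low state, one action earns $1/2$ and moves to the next low state.
- Each other action in a low state is an *arm* $x$. It earns $0$, moves to the paired high state with probability $(1+\varepsilon_x)/H$, and otherwise stays.
- In a high state, every action earns $1$, returns to the paired low state with probability $1/H$, and otherwise stays.

The teacher walks to one fixed arm, which has $\varepsilon_x=0$, and keeps playing it.

Choose $\varepsilon$ with $\varepsilon/(4+2\varepsilon)=b/T$. Then $4b/T\le\varepsilon\le5b/T<1/2$. In $M_0$, every other arm has $\varepsilon_x=-\varepsilon$. The MDP $M_x$ differs only in that arm $x$ has $\varepsilon_x=\varepsilon$.

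An arm has gain $(1+\varepsilon_x)/(2+\varepsilon_x)$, and the cycle has gain $1/2$. So $\lambda^\star=1/2$ in $M_0$ and $\lambda^\star=1/2+b/T$ in $M_x$. By the optimality equation, $h^\star$ rises by at most $b/T$ along each edge of the cycle. It rises by $(1-\lambda^\star)H$ from a low state to its high state. Hence $\operatorname{sp}(h^\star)\le H/2+Sb/(2T)\le H$.

Let $v$ equal $0$ on low states and $H/2$ on high states. Then $r+Pv-v$ equals $(1+\varepsilon_x)/2$ on arms and $1/2$ elsewhere. So the teacher is regular with gain $1/2$, and every student satisfies

$$\mathbb E\sum_{t\le T}r_t\le\frac T2+\frac H2+\frac12\sum_x\varepsilon_x\,\mathbb EN(x).\tag{14}$$

In $M_0$, the hypothesis and (14) bound the expected total number of plays of the other arms by $3a/\varepsilon$. There are at least $Z/8$ such arms, so one of them has

$$\mathbb E_0N(x)\le\frac{24a}{\varepsilon Z}\le\frac T{20}.$$

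Each play of $x$ contributes at most $8\varepsilon^2/H$ to the divergence from $M_0$ to $M_x$. The total is at most $960ab/(HZT)\le1/200$. Pinsker's inequality gives $\mathbb E_xN(x)\le T/10$. By (14), the expected regret in $M_x$ is at least $b-H/2-\varepsilon T/20\ge b/2$. ∎

**Remark 2.** In the same construction, set all $\varepsilon_x=0$ and let $m\le S(A-1)/2$ teachers use distinct arms. Each teacher spends half its time on its own arm, where $\sigma^2\ge H/6$. The uniform $p$ then gives $\mathcal D\ge Hm/12$. By Theorem 3, the rate $\sqrt{HmT}$ in Theorem 1(i) cannot be improved in general.
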